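\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{optimisation}[theorem]{Optimisation}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Tn}{\mathbb T^n}
\newcommand{\Lg}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
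\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Minimal Kullback--Leibler Divergence for Elliptic Jump Diffusions
on the Torus with Prescribed Endpoint Laws and Occupation Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a uniformly elliptic jump diffusion on the $n$-dimensional torus, with smooth time-independent coefficients and a regular jump kernel of finite activity. We look for the measure of least relative entropy under which the initial law, the terminal law and the expected time spent in every Borel set are prescribed. We prove that the problem is solved by an exponential tilt with bounded initial, terminal and time-independent running costs if and only if the three target densities are bounded above and away from zero and $\dv(A\nabla\rho)$ is bounded, where $\rho$ is the occupation density and $A$ the diffusion matrix. This holds in every dimension and for every horizon, with no reversibility, smallness or compatibility condition. For positive targets in H\"older spaces of non-integer order above two, the map from Lagrange multipliers to targets is a global analytic diffeomorphism, with a loss of exactly two derivatives in the running multiplier. We deduce an error bound for approximation by finitely many constraints. Examples show that smooth positive targets can be unattainable on the real line, and also from a deterministic starting point when $n\ge2$.
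\end{abstract}

\noindent\textbf{Keywords:} relative entropy, occupation measure, Schr\"odinger system, jump diffusion, Lagrange multiplier, stress testing.

\section{Introduction}

A stochastic model often has to be revised to agree with views on where the process ends and where it spends its time. Jaimungal, Pesenti and S\'anchez-Betancourt \cite{JPS} make this revision by minimising the Kullback--Leibler (KL) divergence under finitely many terminal and running constraints. Their leading example moves a quantile of the terminal value and the average time spent below a barrier. They identify the optimal dynamics on the assumption that the equations for the Lagrange multipliers have a solution and that the value function is regular. This paper treats the complete version of the question, in which all quantiles and all barriers are prescribed at once. The targets are an initial density $\mu_0$, a terminal density $\mu_T$ and a time-averaged density $\rho$. We ask for which targets the optimal measure has the form
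\begin{equation}\label{eq:intro}
\frac{\mathrm d\Q}{\mathrm d\P}\ \propto\ \exp\Big(-f_0(X_0)-f_T(X_T)-\int_0^Tg(X_t)\dd t\Big).
\end{equation}

We answer this for uniformly elliptic diffusions on the torus $\Tn$ with smooth time-independent coefficients and regular jumps of finite activity (Assumption \ref{ass}). Let $A$ be the diffusion matrix. Bounded multipliers $(f_0,f_T,g)$ exist if and only if
\[
\log\mu_0,\quad\log\mu_T,\quad\log\rho\quad\text{and}\quad\dv(A\nabla\rho)\quad\text{are bounded},
\]
and they are unique up to constants (Theorem \ref{thm:bounded}). Thus the three densities may be chosen independently of one another and arbitrarily far from the reference model. For non-integer $\gamma>2$, the map from multipliers in $C^\gamma\times C^\gamma\times C^{\gamma-2}$, taken modulo constants, to triples of positive $C^\gamma$ densities is a real-analytic diffeomorphism (Theorem \ref{thm:holder}).

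The main difficulty is to bound the multipliers in terms of the targets (Theorem \ref{thm:apriori}). The constraint controls only the time integral of the marginal densities, so it does not directly prevent a single marginal from nearly vanishing or concentrating. The natural energy estimate gives only integral bounds. We first show that optimal paths rarely visit points which are costly to reach or to leave, and so improve the integrability one exponent at a time. We then use the occupation constraint to build a positive supersolution, which yields a Sobolev inequality for the unknown Schr\"odinger operator. An entropy argument converts this inequality into pointwise bounds. The proof borrows Nash's average of the logarithm of the heat kernel \cite{Nash}, the cancellation between forward and backward decompositions of Lyons and Zheng \cite{LZ}, and the classical ground state substitution.

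Minimisation of relative entropy under linear constraints goes back to Csisz\'ar \cite{Csiszar}. His theory gives a minimiser whenever the problem is feasible, but with infinitely many constraints it does not by itself give multipliers. With the two endpoint constraints alone, the multipliers solve Schr\"odinger's system, which was treated by Fortet \cite{Fortet} and Beurling \cite{Beurling}; see the survey \cite{Leonard}. Carlier and Laborde \cite{CL} solve the system for finitely many marginals by local and global inversion, and we follow that strategy. A bounded kernel supplies their a priori estimate. No such kernel is available for an occupation constraint.

When the marginal is prescribed at every time, Baradat and L\'eonard \cite{BL} show that the log-density is an additive functional. Tangpi, Wong and Zhang \cite{TWZ} have recently represented it by a time-dependent potential, for Brownian motion with drift on the torus and a smooth positive flow. There the flow is known, and the optimal drift solves a linear elliptic equation at each time. Here the flow is unknown and the potential must not depend on time. With an additional constraint on the joint endpoint law, Baradat \cite{Baradat} obtains the multiplier as a distribution. Optimality conditions for infinite families of constraints are studied in \cite{CCR}, regularity under a running inequality constraint in \cite{CC}, and constraints on the law of a path statistic in \cite{Nakano}.

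Occupation constraints are classical in the long-time limit, where the endpoints disappear and the problem becomes stationary \cite{DV,AT}. A related finite-horizon problem, that of prescribing the diagonal of a Schr\"odinger heat kernel, is solved in dimension one by M\'ehats and Pinaud \cite{MP}. We know of no earlier existence theorem for \eqref{eq:intro} with all three densities prescribed, even for Brownian motion.

Section \ref{sec:problem} sets up the problem and verifies the candidate solution. Section \ref{sec:apriori} proves the a priori bounds, and Section \ref{sec:solution} proves the two main theorems. Section \ref{sec:applications} treats finitely many constraints and infinitesimal perturbations, and gives the counterexamples. Degenerate diffusions and jumps of infinite activity are not considered.

\section{Optimisation Problem and Candidate Solution}\label{sec:problem}

\subsection{Model Setup and Optimisation Problem}

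Fix $n\ge1$ and $T>0$. Let $X$ be the canonical c\`adl\`ag process on $\Tn=\R^n/\mathbb Z^n$, with filtration $(\cF_t)_{t\le T}$. Under $\P$, whose expectation is written $\E$, the variable $X_0$ is uniform and $X$ is Markov with generator
\[
\Lg f(x)=\Lg^cf(x)+\int\big(f(y)-f(x)\big)J(x,\mathrm dy),\qquad
\Lg^cf=\sum_{i,j}A_{ij}\partial_{ij}f+\sum_i\alpha_i\partial_if .
\]
We write $Jf(x)=\int f(y)J(x,\mathrm dy)$ and $\cS f=\sum_{i,j}\partial_i(A_{ij}\partial_jf)$. The H\"older space of order $\sigma\ge0$ on $\Tn$ is $C^\sigma$.

\begin{assumption}\label{ass}
The coefficients $A$ and $\alpha$ are smooth, and $A(x)$ is symmetric and positive definite for every $x$. The non-negative kernel $J$ is finite, and there is a finite kernel $J^\dagger$ with $\mathrm dx\,J(x,\mathrm dy)=\mathrm dy\,J^\dagger(y,\mathrm dx)$. Both $J$ and $J^\dagger$ act boundedly on $C^\sigma$ for every $\sigma\ge0$.
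\end{assumption}

The assumption is in force throughout. It allows $J=0$, compound Poisson jumps with any jump distribution, and kernels $j(x,y)\dd y$ with $j\ge0$ smooth. The uniform initial law is a convention: another initial density with bounded logarithm changes the objective below by a constant.

\begin{optimisation}
Given a triple $\mu=(\mu_0,\mu_T,\rho)$ of probability densities on $\Tn$, solve
\begin{equation}\tag{$P$}\label{opt}
\begin{gathered}
\inf_{\Q\ll\P}\KL{\Q}{\P}\quad\text{subject to}\quad X_0\sim\mu_0,\quad X_T\sim\mu_T\ \text{ under }\Q,\\
\E^\Q\Big[\frac1T\int_0^T\mathbf 1_B(X_t)\dd t\Big]=\int_B\rho\dd x\quad\text{for every Borel set }B .
\end{gathered}
\end{equation}
\end{optimisation}

\subsection{Candidate Solution and Verification}

For a triple $\eta=(f_0,f_T,g)$ of bounded measurable functions, set
\[
F_\eta=f_0(X_0)+f_T(X_T)+\int_0^Tg(X_t)\dd t,\qquad
\frac{\mathrm d\Q_\eta}{\mathrm d\P}=\frac{e^{-F_\eta}}{\E[e^{-F_\eta}]} .
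\]
Let $\cM(\eta)$ be the triple of initial, terminal and time-averaged densities of $X$ under $\Q_\eta$. Adding constants to the components of $\eta$ does not change $\Q_\eta$. From now on $\gamma>2$ is a non-integer, and we use the following sets.
\begin{itemize}
\item $\cX_b$ consists of the triples in $(L^\infty)^3$ whose components have Lebesgue integral zero, and $\cX_\gamma=\cX_b\cap(C^\gamma\times C^\gamma\times C^{\gamma-2})$.
\item $\cY_b$ consists of the triples of probability densities with
\[
[\mu]:=\|\log\mu_0\|_\infty+\|\log\mu_T\|_\infty+\|\log\rho\|_\infty+\|\cS\rho\|_\infty<\infty,
\]
where $\cS\rho$ is taken in the sense of distributions.
\item $\cY_\gamma$ consists of the triples of strictly positive $C^\gamma$ probability densities. It is a convex open subset of an affine Banach space.
\end{itemize}

\begin{proposition}[Verification]\label{prop:verif}
For $\eta\in\cX_b$, the measure $\Q_\eta$ is the unique solution to \eqref{opt} with target $\cM(\eta)$. If $F_\eta$ is $\P$-a.s.\ constant, then $\eta=0$. Consequently $\cM$ is injective on $\cX_b$.
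\end{proposition}

\begin{proof}
The first claim is the usual argument of \cite{Csiszar,JPS}. Every feasible $\Q$ gives $F_\eta$ the same expectation, so $\KL{\Q}{\P}=\KL{\Q}{\Q_\eta}+\KL{\Q_\eta}{\P}$.

Let $U_t(x)=\E[f_T(X_T)+\int_t^Tg(X_s)\dd s\mid X_t=x]$. It solves $\partial_tU+\Lg U+g=0$ in distributions and tends to $f_T$ in $L^2$ as $t\uparrow T$. The $\P$-densities of $X_t$ are bounded above and away from zero. For smooth $\eta$, It\^o's isometry therefore gives $\Var(F_\eta)\ge c\int_0^T\!\int|\partial_xU|^2\dd x\dd t$. This extends to $\cX_b$ by approximation and weak lower semicontinuity. If $F_\eta$ is constant, then $U$ does not depend on $x$. Hence $g$ and $f_T$ are constant, and then so is $f_0$. Finally, $\cM(\eta)=\cM(\eta')$ implies $\Q_\eta=\Q_{\eta'}$, so $F_{\eta-\eta'}$ is constant.
\end{proof}

\subsection{Representation of the Dynamics}\label{sec:dynamics}

By rescaling time we take $T=1$ in all proofs of Sections \ref{sec:problem}--\ref{sec:solution}. We use the following standard linear theory; see \cite{Lunardi}.
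\begin{itemize}
\item[(L1)] The semigroup $e^{t\Lg^c}$ is analytic on $C^0$, and $\|e^{t\Lg^c}f\|_{C^{\sigma'}}\le Ct^{-(\sigma'-\sigma)/2}\|f\|_{C^\sigma}$ for $0\le\sigma\le\sigma'$ and $t\le1$.
\item[(L2)] Let $g\in C^{\gamma-2}$, $\chi_0\in C^\gamma$, and let $f$ be continuous with $\sup_t\|f_t\|_{C^{\gamma-2}}<\infty$. Then $\partial_t\chi=(\Lg-g)\chi+f$ has a unique $C^{1,2}$ solution on $[0,1]\times\Tn$, and $\sup_t(\|\chi_t\|_{C^\gamma}+\|\partial_t\chi_t\|_{C^{\gamma-2}})\le C_g(\|\chi_0\|_{C^\gamma}+\sup_t\|f_t\|_{C^{\gamma-2}})$.
\item[(L3)] For such $g$, the operator $K_t=e^{t(\Lg-g)}$ maps $L^1$ boundedly into $C^\gamma$, locally uniformly in $t>0$. It has a continuous, strictly positive kernel.
\end{itemize}
The jumps and the potential enter (L2) and (L3) through Duhamel's formula, since $J-J1-g$ is bounded on $C^{\gamma-2}$ and on every $L^p$. The same facts hold for the Lebesgue adjoints.

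Fix $\eta\in\cX_\gamma$, and write $\Q=\Q_\eta$ and $(\mu_0,\mu_T,\rho)=\cM(\eta)$. The density of $X_t$ under $\Q$ is a product of positive solutions of the backward and forward equations, so $\cM(\eta)\in\cY_\gamma$ by (L2). It is convenient to use $\rho\dd x$ as the base measure. Put
\[
\av f=\int f\rho\dd x,\qquad\|f\|_p=\av{|f|^p}^{1/p}.
\]
Adjoints marked $*$, densities, and the kernel $k_t(x,y)$ of $K_t$ now refer to this measure. Gradients and inner products refer to the metric $A^{-1}$, so that $\nabla f\cdot\nabla f'=\sum A_{ij}\partial_if\,\partial_jf'$. Set $\dv Y=\rho^{-1}\sum\partial_i(\rho Y^i)$ and $\Delta=\dv\nabla$. Then $\Lg^c=\Delta+\beta\cdot\nabla$, where $\beta^j=\alpha_j-\rho^{-1}\sum_i\partial_i(\rho A_{ij})$. With $b=\frac12\dv\beta$ and $V=g+J1+b$, we have
\[
H:=\Lg-g=\Delta+\beta\cdot\nabla+b+J-V,\qquad H^*=\Delta-\beta\cdot\nabla-b+J^*-V .
\]
Define
\[
\phi_t=e^{v_t}=K_{1-t}e^{-f_T},\qquad
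\psi_t=e^{u_t}=K_t^*\Big(\frac{e^{-f_0}}{\rho\,\E[e^{-F_\eta}]}\Big),\qquad m_t=\phi_t\psi_t .
\]
By the Feynman--Kac formula, $m_t$ is the $\Q$-density of $X_t$. Thus
\begin{equation}\label{eq:constraint}
\av{m_t}=1\ \text{ for all }t,\qquad\int_0^1m_t(x)\dd t=1\ \text{ for all }x .
\end{equation}
With $r=J\phi/\phi$ and $r^*=J^*\psi/\psi$, the equations $\partial_t\phi=-H\phi$ and $\partial_t\psi=H^*\psi$ become
\begin{equation}\label{eq:HJ}
\begin{aligned}
V&=\partial_tv+\Delta v+|\nabla v|^2+\beta\cdot\nabla v+b+r,\\
V&=-\partial_tu+\Delta u+|\nabla u|^2-\beta\cdot\nabla u-b+r^* .
\end{aligned}
\end{equation}
Under $\Q$ the process is Markov. Its transitions, for $t\le s$, and its generator $\Lg^\Q$ are given by
\begin{equation}\label{eq:doob}
\E^\Q[f(X_s)\mid\cF_t]=\frac{K_{s-t}(f\phi_s)}{\phi_t}(X_t),\qquad
(\partial_t+\Lg^\Q)f=\frac{(\partial_t+H)(\phi f)}{\phi}.
\end{equation}
In Euclidean notation, the drift is $\alpha+2A\,\partial_xv_t$ and the jump kernel is $e^{v_t(y)-v_t(x)}J(x,\mathrm dy)$.

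Time reversal exchanges $(\phi,v,r,H,\beta,b,J)$ with $(\psi,u,r^*,H^*,-\beta,-b,J^*)$ and leaves $V$ unchanged. We call a statement obtained by this exchange the \emph{mirror image}. In it, $H^*-H^*1$ and $-H^*1$ play the roles of $\Lg$ and $g$.

The occupation constraint yields a formula for the potential. Fix a smooth $\vartheta:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$.

\begin{lemma}[Representation of the potential]
We have
\begin{equation}\label{eq:V}
\begin{aligned}
2V=m_0+m_1+\int_0^1\Big\{&2\vartheta'm+2\vartheta\,\psi\,\partial_t\phi-2(1-\vartheta)\,\phi\,\partial_t\psi-2\nabla\phi\cdot\nabla\psi\\
&+\beta\cdot(\psi\nabla\phi-\phi\nabla\psi)+\psi J\phi+\phi J^*\psi\Big\}\dd t .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Add the equations \eqref{eq:HJ} and multiply by $m$:
\[
2Vm=\Delta m+m\big(\partial_t(v-u)-2\nabla u\cdot\nabla v+\beta\cdot\nabla(v-u)+r+r^*\big).
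\]
Integrate in $t$. By \eqref{eq:constraint}, the left side gives $2V$ and $\Delta m$ gives zero. Finally, write
$m\,\partial_t(v-u)=2\vartheta m\,\partial_tv-2(1-\vartheta)m\,\partial_tu+(1-2\vartheta)\partial_tm$
and integrate the last term by parts.
\end{proof}

\section{A Priori Bounds on the Lagrange Multipliers}\label{sec:apriori}

\begin{theorem}[A priori bounds]\label{thm:apriori}
Let Assumption \ref{ass} hold, and let $\eta\in\cX_\gamma$ and $\mu=\cM(\eta)$.
\begin{enumerate}
\item[(i)] The norm $\|\eta\|_\infty$ is bounded by a constant that depends only on $\Lg$, $T$ and an upper bound for $[\mu]$.
\item[(ii)] The norm $\|\eta\|_{\cX_\gamma}$ is bounded by a constant that depends in addition only on $\gamma$ and an upper bound for the $C^\gamma$ norms of $\mu_0,\mu_T,\rho$.
\end{enumerate}
\end{theorem}

The proof occupies this section. Positive constants $c,C$ depend only on the quantities in (i), and subscripts record further dependence. We write $f\asymp f'$ if $cf'\le f\le Cf'$. The exponent conjugate to $p$ is $p'$, and $\log_\pm$ are the positive and negative parts of the logarithm.

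Elliptic $W^{2,p}$ estimates give $\|\rho\|_{C^1}\le C$. Since $2\rho b+\cS\rho$ involves only $\rho$ and its first derivatives,
\[
|\beta|+|b|+J1+J^*1\le C,\qquad m_0\asymp m_1\asymp1 .
\]
The Poincar\'e inequality holds for $\av\cdot$ with constant $C$. So does the Sobolev inequality
\[
\|f\|_{2\kappa}^2\le C\av{|\nabla f|^2+f^2},\qquad\kappa=1+1/n .
\]
It suffices to bound $\eta$ modulo constants. We add constants to $g$ and $f_T$ so that
\begin{equation}\label{eq:norm}
\av V=-\|\beta\|_\infty^2,\qquad\av{v_1}=0 .
\end{equation}

\subsection{Energy Estimates}

Write $\delta v=v(y)-v(x)$ and $G=|\nabla v|^2+\int(e^{\delta v}-1-\delta v)J(x,\mathrm dy)$. Then
\begin{equation}\label{eq:G}
g=\partial_tv+\Lg v+G,\qquad G\ge|\nabla v|^2,\qquad G\ge\tfrac12r-J1 .
\end{equation}

\begin{lemma}[Energy]\label{lem:energy}
We have
\[
\int_0^1\av{G+(1+m)(|\nabla u|^2+|\nabla v|^2)+r+r^*}\dd t\le C .
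\]
Moreover $|\av{u_t}|+|\av{v_t}|\le C$ for all $t$, and $\int_0^1\av{m|\log m|^p}\dd t\le C_p$ for all $p\ge1$.
\end{lemma}

\begin{proof}
Let $\tilde m$ be a flow of densities with endpoints $m_0,m_1$ and $\int_0^1\tilde m\dd t=1$. By \eqref{eq:G},
\begin{equation}\label{eq:I}
I:=\av{m_1v_1-m_0v_0-g}=\int_0^1\av{v\,\partial_t\tilde m-\tilde m\Lg v-\tilde mG}\dd t .
\end{equation}
For $\tilde m=m$ we have $\av{v\,\partial_tm}=\av{m\Lg^\Q v}$. The integrand is then
\[
\av{m\Big(|\nabla v|^2+\int(\delta v\,e^{\delta v}-e^{\delta v}+1)J(\cdot,\mathrm dy)\Big)},
\]
so $I\ge\int_0^1\av{m|\nabla v|^2}\dd t\ge0$.

For a second choice, let $\varepsilon=1/(4\max(\|m_0\|_\infty,\|m_1\|_\infty))$ and $\theta(t)=(1-t/(2\varepsilon))_+$. Set
\begin{align*}
\bar m&=\frac1{1-2\varepsilon}\Big(1-\int_0^1\theta(t)e^{t\Delta}(m_0+m_1)\dd t\Big)\ge\frac12,\\
\tilde m_t&=\theta(t)e^{t\Delta}m_0+\theta(1-t)e^{(1-t)\Delta}m_1+\big(1-\theta(t)-\theta(1-t)\big)\bar m .
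\end{align*}
This flow is admissible, and $\tilde m\asymp1$. The energy identity for $e^{t\Delta}$ bounds $\tilde m$ in $L^2_tH^1_x$ and $\partial_t\tilde m$ in $L^2_tH^{-1}_x$. The functional $z\mapsto\av{z\,\partial_t\tilde m-\tilde m\Lg z}$ vanishes on constants. Hence \eqref{eq:I} and the Poincar\'e inequality give
\[
0\le I\le C\Big(\int_0^1\|\nabla v\|_2^2\dd t\Big)^{1/2}-c\int_0^1\av G\dd t .
\]
With \eqref{eq:G} and the mirror image, this proves the first estimate.

Averaging \eqref{eq:HJ} now bounds the total variation in $t$ of $\av{v_t}$ and $\av{u_t}$. Their values at $t=1$ are $0$ and $\av{\log m_1}$. Lastly, $\int_0^1\|\nabla\sqrt m\|_2^2\dd t\le C$, so $\int_0^1\|m\|_\kappa\dd t\le C$. H\"older's inequality gives $\av{m^{1+1/\kappa'}}\le\|m\|_\kappa$, and the last claim follows.
\end{proof}

Following Nash \cite{Nash}, define for $0<\tau\le1$
\[
D_\tau(x)=-\av{\log k_\tau(x,\cdot)},\qquad D^*_\tau(x)=-\av{\log k_\tau(\cdot,x)},\qquad
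\Lambda_\tau=1+(D_\tau+D_\tau^*)_+ .
\]
The first two measure the cost of leaving $x$ and of reaching $x$ in time $\tau$. If $e^z$ solves $\partial_te^z=He^z$ or $\partial_te^z=H^*e^z$, then \eqref{eq:norm} gives
$\frac{\mathrm d}{\mathrm dt}\av z\ge\av{|\nabla z|^2-|\beta||\nabla z|-V}\ge0$.
So $D_\tau$, $D^*_\tau$ and $\Lambda_\tau$ are non-increasing in $\tau$. Jensen's inequality and Lemma \ref{lem:energy} give
\begin{equation}\label{eq:lower}
v_t\ge-D_\tau-C\quad(t\le1-\tau),\qquad u_t\ge-D^*_\tau-C\quad(t\ge\tau).
\end{equation}

\begin{lemma}[First moment]\label{lem:first}
We have $\|\Lambda_\tau\|_1\le C_\tau$.
\end{lemma}

\begin{proof}
Let $\E_\rho$ refer to the reference process started from $\rho$. Its marginal densities are at most $C$, and its transition density at time $\tau$ is at least $c_\tau$. The Feynman--Kac formula and Jensen's inequality, conditionally on $(X_0,X_\tau)$, give
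\[
\iint\log_-k_\tau(x,y)\,\rho(x)\rho(y)\dd x\dd y\le C_\tau\Big(1+\E_\rho\Big|\int_0^\tau g(X_t)\dd t\Big|\Big).
\]
It remains to bound the last expectation. Let $\theta(t)=6t(1-t)$ and $z=\int_0^1\theta v\dd t$. By \eqref{eq:G}, $g=\Lg z+g_1$ with $g_1=\int_0^1(\theta G-\theta'v)\dd t$. Lemma \ref{lem:energy} gives $\|g_1\|_1+\|z\|_2+\|\nabla z\|_2\le C$. The martingale $z(X_\tau)-z(X_0)-\int_0^\tau\Lg z(X_t)\dd t$ has second moment at most $C\av{|\nabla z|^2+z^2(J1+J^*1)}\le C$. Hence the expectation is at most $C$.
\end{proof}

\subsection{Action along Optimal Paths}

Let $\lambda$ be the largest eigenvalue of the self-adjoint operator $\Delta+4(J+J^*)-V$. The Rayleigh quotient has a non-negative maximiser. It is $C^2$ by elliptic regularity and positive by the strong maximum principle. Write it as $e^h$, with $\av{e^{2h}}=1$. Then
\begin{equation}\label{eq:h}
V+\lambda=\Delta h+|\nabla h|^2+q,\qquad q=4e^{-h}(J+J^*)e^h\ge0,\qquad\av{e^{2h}q}\le C .
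\end{equation}
Testing the Rayleigh quotient with $1$ shows $\lambda\ge0$. We have no upper bound on $\lambda$ yet, so we keep track of it.

For $f\ge0$ we have $\av{fHf}\le\lambda\av{f^2}$. Thus $K_\tau1$ and $K^*_\tau1$ have $L^2$ norm at most $e^\lambda$. By Jensen's inequality, $D_\tau\le\Lambda_\tau-D_\tau^*\le\Lambda_\tau+\log K^*_\tau1$. With the mirror image, this gives for $1\le p<\infty$
\begin{equation}\label{eq:Dp}
\|(D_\tau)_+\|_p+\|(D^*_\tau)_+\|_p\le C_p(\|\Lambda_\tau\|_p+\lambda).
\end{equation}
Since $u+v=\log m$ and $\|\log_+m_t\|_p\le C_p$, it follows from \eqref{eq:lower} that
\begin{equation}\label{eq:uvp}
\|u_t\|_p+\|v_t\|_p\le C_p(\|\Lambda_\tau\|_p+\lambda)\qquad(\tau\le t\le1-\tau).
\end{equation}
Define the action of a path by
\[
\cA=\int_0^1\mathfrak a_t(X_t)\dd t,\qquad\mathfrak a=|\nabla(v-h)|^2+|\nabla(u-h)|^2+r+r^*+q .
\]

\begin{lemma}[Moments of the action]\label{lem:action}
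For $1\le p<\infty$, we have $\|\cA\|_{L^p(\Q)}\le C_p(\|\Lambda_\tau\|_p+\lambda)$.
\end{lemma}

\begin{proof}
Let $y=(h-v)/2$ and $z=(h+v)/2$. By \eqref{eq:doob}, \eqref{eq:HJ} and \eqref{eq:h},
\[
e^{-y}(\partial_t+\Lg^\Q)e^y=\tfrac12(\lambda+\beta\cdot\nabla h+b-q-r)-\tfrac14|\nabla(v-h)|^2+e^{-z}Je^z .
\]
By the Cauchy--Schwarz inequality, $e^{-z}Je^z\le\frac12\sqrt{rq}\le\frac14(r+q)$. Hence
\begin{equation}\label{eq:key}
e^{-y}(\partial_t+\Lg^\Q)e^y\le\tfrac12(\lambda+\beta\cdot\nabla h+b)-\tfrac14\big(|\nabla(v-h)|^2+r+q\big).
\end{equation}
By It\^o's formula, the variable
\[
\xi=y_1(X_1)-y_0(X_0)-\int_0^1e^{-y}(\partial_t+\Lg^\Q)e^y(t,X_t)\dd t
\]
satisfies $\E^\Q[e^\xi]=1$. The same holds for its mirror image $\xi^*$. Add the lower bounds for $\xi$ and $\xi^*$ given by \eqref{eq:key} and its mirror image. The terms $\beta\cdot\nabla h+b$ cancel, as do the endpoint values of $h$. We obtain
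\[
\tfrac14\cA\le\xi+\xi^*+\lambda+\tfrac12(v_1-u_1)(X_1)+\tfrac12(u_0-v_0)(X_0).
\]
By \eqref{eq:lower} and $m_0,m_1\le C$, the last two terms sum to at most $C+D^*_\tau(X_1)+D_\tau(X_0)$. The claim follows from \eqref{eq:Dp}.
\end{proof}

The next lemma applies to the optimal dynamics started from any law.

\begin{lemma}[Entropy production]\label{lem:pair}
Let $\tilde\psi=e^{\tilde u}$ be a classical solution of $\partial_t\tilde\psi=H^*\tilde\psi$ on a subinterval of $[0,1]$, such that $\nu_t=\phi_t\tilde\psi_t$ is a probability density. Put
\[
a(t)=\av{\nu\big(|\nabla(v-h)|^2+|\nabla(\tilde u-h)|^2+r+q\big)} .
\]
Then $\av{\nu\,\partial_tv}$ does not depend on $t$, and
\begin{equation}\label{eq:pair}
\frac{\mathrm d}{\mathrm dt}\av{\nu(\tilde u-v)}\le2\lambda-\tfrac12a(t),\qquad
|\av{\nu\,\partial_tv}|\le C\big(1+\lambda+a(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
The quantity $\av{\nu\,\partial_tv}=-\langle\tilde\psi_t\,K_{1-t}H\phi_1\rangle$ is constant by duality. With $y=(h-v)/2$, we have
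\[
\frac{\mathrm d}{\mathrm dt}\av{\nu y}=\av{\nu(\partial_t+\Lg^\Q)y}\le\av{\nu e^{-y}(\partial_t+\Lg^\Q)e^y}.
\]
Apply \eqref{eq:key}, and add the mirror image with $\tilde\psi$ in place of $\psi$. This gives the first inequality. Next, \eqref{eq:HJ} and \eqref{eq:h} give
\begin{equation}\label{eq:vt}
\partial_tv=\Delta(h-v)+\nabla(h-v)\cdot\nabla(h+v)-\beta\cdot\nabla v-b+q-r-\lambda .
\end{equation}
Multiply by $\nu=e^{v+\tilde u}$ and integrate by parts:
\[
\av{\nu\,\partial_tv}=\av{\nu\big(\nabla(h-v)\cdot\nabla(h-\tilde u)-\tfrac12\beta\cdot\nabla(v-\tilde u)+q-r\big)}-\lambda .
\]
The second inequality follows.
\end{proof}

\begin{lemma}[Upper bound on the potential]\label{lem:Vupper}
Let $\mathfrak k=|\nabla(v-u)|^2+r+r^*$, so that $\mathfrak k\le2\mathfrak a$. There is a function $N\ge1$ such that, for $1\le p<\infty$,
\[
V\le N+C\int_0^1m\,\mathfrak k\dd t,\qquad\|N\|_p\le C_p(\|\Lambda_\tau\|_p+\lambda).
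\]
\end{lemma}

\begin{proof}
Since $-2\nabla u\cdot\nabla v\le\frac12|\nabla(v-u)|^2$, formula \eqref{eq:V} gives the first inequality with
\[
N=C+\int_0^{2/3}m|\partial_tv|\dd t+\int_{1/3}^1m|\partial_tu|\dd t .
\]
For each $x$, the measure $m_t(x)\dd t$ is a probability. By Jensen's inequality, Lemma \ref{lem:action} and symmetry, it is enough to prove
\begin{equation}\label{eq:vtp}
\av{m_t|\partial_tv_t|^p}^{1/p}\le C_p\big(1+\lambda+\|\cA\|_{L^p(\Q)}\big)\qquad(t\le\tfrac23).
\end{equation}

Let $f$ be smooth and positive with $\av{m_tf}=1$. For $s\ge t$, put $\tilde\psi_s=K^*_{s-t}(f\psi_t)$ and $\chi_s=\tilde\psi_s/\psi_s$. Then $\nu_s=m_s\chi_s$ is the density of $X_s$ under $f(X_t)\Q$. The process $\chi_s(X_s)$ is a backward $\Q$-martingale. It\^o's formula for $\chi\log\chi$, whose jump term has a favourable sign by convexity, gives
\[
\int_t^1\av{\nu_s|\nabla\log\chi_s|^2}\dd s\le\av{m_tf\log f}.
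\]
Also $a(s)\le2\av{\nu_s(\mathfrak a_s+|\nabla\log\chi_s|^2)}$. Integrating the second inequality of \eqref{eq:pair} over $[t,1]$ gives
\[
|\av{m_tf\,\partial_tv_t}|\le C\,\E^\Q\big[f(X_t)(1+\lambda+\cA)\big]+C\av{m_tf\log\frac f{\av{m_tf}}} .
\]
By homogeneity this holds for every smooth $f>0$. If $f$ has norm at most one in $L^{p'}(m_t\rho\dd x)$, the last term is at most $C_p$. Duality, applied to the positive and negative parts of $\partial_tv_t$, gives \eqref{eq:vtp}.
\end{proof}

\subsection{Integrability of All Orders}

The constraint gives the average of $\Lambda_\tau^p$ along optimal paths. We upgrade this to a bound on the maximum, at the price of a larger $\tau$.

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $1<p<\infty$ and $\tau=1/j$ for an integer $j\ge4$. There is a random variable $\Xi\ge0$ with $\|\Xi\|_{L^p(\Q)}\le C_{p,\tau}\|\Lambda_\tau\|_p$ such that, for every $t$,
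\[
\Lambda_{3\tau}(X_t)\le\Xi+\log_-m_t(X_t)\qquad\Q\text{-a.s.}
\]
\end{lemma}

\begin{proof}
Let $Y_t=(\Lambda_\tau+\log_+m_t+C)(X_t)$, with $C$ from \eqref{eq:lower}. By \eqref{eq:constraint} and Lemma \ref{lem:energy}, $\int_0^1\E^\Q[Y_t^p]\dd t\le C_p\|\Lambda_\tau\|_p^p$. We can therefore choose $t_i\in[i\tau,(i+1)\tau]$, for $1\le i\le j-2$, with $\|Y_{t_i}\|_{L^p(\Q)}\le C_{p,\tau}\|\Lambda_\tau\|_p$. The same bound holds at $t_0=0$ and $t_{j-1}=1$. Consecutive times are at most $2\tau$ apart.

Let $t\in[t_i,t_{i+1}]$ and $s=t_{i+1}$. Apply \eqref{eq:doob} to $k_\tau(\cdot,y)/\phi_s$, take logarithms using Jensen's inequality, and average over $y$. This gives
\[
(D_{\tau+s-t}+v_t)(X_t)\le\E^\Q[(D_\tau+v_s)(X_s)\mid\cF_t].
\]
Since $s\ge\tau$, we have $v_s=\log m_s-u_s\le\log m_s+D^*_\tau+C$. Monotonicity of $D$ and the mirror image now give
\begin{align*}
(D_{3\tau}+v_t)(X_t)&\le\E^\Q[Y_{t_{i+1}}\mid\cF_t],\\
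(D^*_{3\tau}+u_t)(X_t)&\le\E^\Q[Y_{t_i}\mid X_{t'},\,t'\ge t].
\end{align*}
Add these and use $u_t+v_t=\log m_t$. Let $\Xi$ be $1$ plus the sum, over $i$, of the suprema in $t$ of the two right-hand sides. Doob's inequality bounds its norm.
\end{proof}

\begin{proposition}[Integrability]\label{prop:Lp}
For $1\le p<\infty$ and $0<\tau\le1$, we have $\|\Lambda_\tau\|_p\le C_{p,\tau}(1+\lambda)^{1/2}$.
\end{proposition}

\begin{proof}
For fixed $y$, the function $z=\log k_t(\cdot,y)$ satisfies $\partial_tz\ge\Delta z+\frac12|\nabla z|^2-V-C$. Average over $y$, use Jensen's inequality, and add the mirror image. For $Z_t=D_t+D^*_t$ we obtain
\[
\partial_tZ\le\Delta Z-\tfrac14|\nabla Z|^2+2V+C .
\]
Let $p\ge1$ be an integer, let $\tau=1/j$ with $j\ge4$, and put $M=\|\Lambda_\tau\|_p\ge1$. Multiply by $Z_+^{p-1}$, read as $\mathbf 1_{\{Z>0\}}$ when $p=1$. The Laplacian contributes a non-positive term. For $3\tau\le t\le4\tau$, Lemma \ref{lem:Vupper} gives
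\begin{equation}\label{eq:cacc}
\frac1p\frac{\mathrm d}{\mathrm dt}\av{Z_+^p}+\frac14\av{Z_+^{p-1}|\nabla Z|^2}
\le C\av{\Lambda_{3\tau}^{p-1}N}+C\,\E^\Q\int_0^1(\Lambda_{3\tau}^{p-1}\mathfrak k_s)(X_s)\dd s .
\end{equation}
For $p=1$ the last expectation is at most $2\E^\Q[\cA]$. For $p>1$, Lemma \ref{lem:max} bounds it by
\[
C_p\,\E^\Q[\Xi^{p-1}\cA]+C_p\int_0^1\av{m(\log_-m)^{p-1}\mathfrak k}\dd s .
\]
Here $m(\log_-m)^{p-1}\le C_p$, and $\int_0^1\av{\mathfrak k}\dd s\le C$ by Lemma \ref{lem:energy}. By H\"older's inequality and Lemmas \ref{lem:action}, \ref{lem:Vupper} and \ref{lem:max}, the right side of \eqref{eq:cacc} is at most $C_{p,\tau}M^{p-1}(M+\lambda)$.

Integrate over $[3\tau,4\tau]$. For some $t$ in this interval, the function $\zeta=(Z_t)_+^{(p+1)/2}$ satisfies $\|\nabla\zeta\|_2^2\le C_{p,\tau}M^{p-1}(M+\lambda)$. Also $\av\zeta^2\le M^{p+1}$, since $(p+1)/2\le p$. The Poincar\'e inequality and monotonicity give
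\[
\|\Lambda_{4\tau}\|_{p+1}^{p+1}\le C_{p,\tau}\big(\|\Lambda_\tau\|_p^{p+1}+\lambda\|\Lambda_\tau\|_p^{p-1}\big).
\]
The claim follows by induction on $p$, starting from Lemma \ref{lem:first}.
\end{proof}

\subsection{Bounds on Time Derivatives}

Set
\[
\ell=6+\sup_{t\le2/3}\|\partial_tv_t\|_\infty+\sup_{t\ge1/3}\|\partial_tu_t\|_\infty ,
\]
which is finite by (L2). We shall prove that $\ell\le C\ell^{3/4}$. For a positive $C^1$ probability density $\nu$, define
\[
\cE(\nu)=\av{|\nabla\sqrt\nu|^2+(V+\lambda)\nu}=\av{\nu\big(|\nabla(\tfrac12\log\nu-h)|^2+q\big)} .
\]
The two expressions agree by \eqref{eq:h}.

\begin{lemma}[Sobolev inequality]\label{lem:sobolev}
We have $\|\nu\|_\kappa\le C\ell^3(1+\cE(\nu))$.
\end{lemma}

\begin{proof}
For each $t_i=i/\ell\in[0,\frac12]$, put
\[
\Psi_i=\int_{t_i}^{2/3}e^{-\ell(t-t_i)}\psi_t\dd t,\qquad R_i=(\phi_{t_i}\Psi_i)^{1/2}.
\]
Since $|\partial_tv|\le\ell$ on $[0,\frac23]$, the constraint \eqref{eq:constraint} gives
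\begin{equation}\label{eq:Ri}
e^{-2}\int_{t_i}^{t_i+1/\ell}m_t\dd t\le R_i^2\le1 .
\end{equation}
We have $H\phi_{t_i}\le\ell\phi_{t_i}$. The function $e^{-\ell t}\psi_t$ is non-increasing on $[\frac12,\frac23]$, so
\[
H^*\Psi_i=\ell\Psi_i-\psi_{t_i}+e^{-\ell(2/3-t_i)}\psi_{2/3}\le(\ell+6)\Psi_i .
\]
Let $S_i=\log(\phi_{t_i}/\Psi_i)$. Dropping the non-negative jump terms, we find
\[
\frac{\Delta R_i}{R_i}=\frac{\Delta\phi_{t_i}}{2\phi_{t_i}}+\frac{\Delta\Psi_i}{2\Psi_i}-\frac14|\nabla S_i|^2
\le V+\ell+3-\frac12\beta\cdot\nabla S_i-\frac14|\nabla S_i|^2\le V+C\ell .
\]
Let $R$ be the sum of the $R_i$ and their mirror images. There are at most $2\ell$ terms, and the corresponding intervals in \eqref{eq:Ri} cover $[0,1]$. By \eqref{eq:constraint},
\[
e^{-1}\le R\le2\ell,\qquad\Delta R\le(V+C\ell)R .
\]
Therefore
\[
\av{R^2|\nabla(\sqrt\nu/R)|^2}=\av{|\nabla\sqrt\nu|^2+\nu\,\Delta R/R}\le\cE(\nu)+C\ell .
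\]
Apply the ordinary Sobolev inequality to $\sqrt\nu/R$.
\end{proof}

\begin{proposition}[Time derivatives]\label{prop:time}
We have $\lambda\le C$. For $0<\tau\le\frac13$,
\[
\|\partial_tv_t\|_\infty\le C_\tau\quad(t\le1-\tau),\qquad\|\partial_tu_t\|_\infty\le C_\tau\quad(t\ge\tau).
\]
\end{proposition}

\begin{proof}
Fix $p=36\kappa'$. Interpolating Lemma \ref{lem:sobolev} with $\|\nu\|_1=1$ gives
\begin{equation}\label{eq:interp}
\|\nu\|_{p'}\le C\ell^{1/12}(1+\cE(\nu))^{1/36}.
\end{equation}

\emph{Step 1: the eigenvalue.} Multiply \eqref{eq:vt} by $w=e^{2h}$, integrate by parts, and add the mirror image. This gives
\[
\av{w\,\partial_t(v-u)}=-2\lambda-\av{w\big(|\nabla(h-v)|^2+|\nabla(h-u)|^2+\beta\cdot\nabla(v-u)+r+r^*-2q\big)} .
\]
By \eqref{eq:h}, it follows that $2\lambda\le\av{w\,\partial_t(u-v)}+C$. Taking $t=\frac12$ shows $\lambda\le C\ell$. Thus $\|\Lambda_\tau\|_p\le C_\tau\ell^{1/2}$ by Proposition \ref{prop:Lp}.

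Now integrate the same inequality over $[\frac13,\frac23]$. By \eqref{eq:lower}, the increment of $u-v$ over this interval is
\[
\log m_{1/3}+\log m_{2/3}-2u_{1/3}-2v_{2/3}\le\log_+m_{1/3}+\log_+m_{2/3}+2\Lambda_{1/3}+C .
\]
Since $\cE(w)=\av{wq}\le C$, H\"older's inequality and \eqref{eq:interp} give $\lambda\le C\ell^{7/12}$. By \eqref{eq:uvp},
\begin{equation}\label{eq:vs}
\|v_s\|_p\le C_\tau\ell^{7/12}\qquad(\tau/2\le s\le1-\tau/2).
\end{equation}

\emph{Step 2: the process started from a point.} Fix $t\le1-\tau$ and $x\in\Tn$. Apply Lemma \ref{lem:pair} to $\tilde\psi_s=k_{s-t}(x,\cdot)/\phi_t(x)$ for $s\in(1-\tau,1-\tau/2)$. Since $\partial_t\phi_t=K_{s-t}\partial_s\phi_s$, we have $\av{\nu_s\partial_sv_s}=\partial_tv_t(x)$. Hence
\begin{equation}\label{eq:a0}
|\partial_tv_t(x)|\le C(1+\lambda+a_0),\qquad a_0=\inf_sa(s).
\end{equation}
Let
\[
\Theta(s)=\av{\nu_s(\tilde u_s-v_s)}=\av{\nu_s\log\nu_s}-2\av{\nu_sv_s}.
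\]
We have $\cE(\nu_s)\le a(s)$ and $0\le\av{\nu\log\nu}\le p\log\|\nu\|_{p'}$. So \eqref{eq:interp} and \eqref{eq:vs} give
\[
|\Theta(s)|\le L\,(1+a(s))^{1/36},\qquad L=C_\tau\ell^{2/3}.
\]
Suppose that $a_0\ge8\lambda+1$. Then \eqref{eq:pair} gives
\[
\Theta'\le-\tfrac14a\le-\tfrac18\max\big\{a_0,(|\Theta|/L)^{36}\big\}
\]
on an interval of length $\tau/2$. Separating variables, we obtain
\[
\frac\tau2\le8\int_\R\frac{\mathrm dy}{\max\{a_0,(|y|/L)^{36}\}}\le CL\,a_0^{-35/36}.
\]
Thus $a_0\le C_\tau\ell^{24/35}$. Otherwise $a_0<8\lambda+1\le C\ell^{7/12}$. In both cases \eqref{eq:a0} gives $|\partial_tv_t(x)|\le C_\tau\ell^{3/4}$.

Taking $\tau=\frac13$ in this bound and its mirror image yields $\ell\le C\ell^{3/4}$. Hence $\ell\le C$, and all the claims follow.
\end{proof}

\subsection{Uniform Bounds and Regularity}

Put $\Phi=\int_0^1\phi_t\dd t$, $\Psi=\int_0^1\psi_t\dd t$, $W=\Phi\Psi$ and $S=\log(\Phi/\Psi)$. We have $H\Phi=\phi_0-\phi_1$ and $H^*\Psi=\psi_1-\psi_0$. Computing $\Psi H\Phi-\Phi H^*\Psi$ eliminates $V$ and gives
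\begin{equation}\label{eq:S}
\dv\big(W(\nabla S+\beta)\big)+\Psi J\Phi-\Phi J^*\Psi=\Psi(\phi_0-\phi_1)-\Phi(\psi_1-\psi_0).
\end{equation}

\begin{proposition}[Uniform bounds]\label{prop:sup}
We have $\phi_t\asymp\psi_t\asymp1$ for all $t\in[0,1]$.
\end{proposition}

\begin{proof}
Write $\hat m=m_{1/2}$. By Proposition \ref{prop:time}, $c_\tau\hat m\le m_t\le C_\tau\hat m$ on $[\tau,1-\tau]$. In particular $\hat m\le C$, by \eqref{eq:constraint}.

Let $t\le\frac12$. Since $K_t^*$ preserves order, $\psi_t/\psi_{t+1/2}$ lies between the infimum and the supremum of $\psi_0/\psi_{1/2}$. Proposition \ref{prop:time} gives
\[
\frac{\psi_0}{\psi_{1/2}}=\frac{m_0\,\phi_{1/2}}{\hat m\,\phi_0}\asymp\frac1{\hat m},\qquad\phi_t\psi_{t+1/2}\asymp\hat m .
\]
With the mirror image, we get $c\,\hat m/\sup\hat m\le m_t\le C\hat m/\inf\hat m$ for all $t\in[0,1]$. At a minimum point of $\hat m$, the constraint now implies $1\le2C\tau+C_\tau\inf\hat m$. Choosing $\tau$ small gives $\inf\hat m\ge c$. Consequently
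\[
m_t\asymp1,\qquad\phi_t\asymp\Phi,\qquad\psi_t\asymp\Psi,\qquad W\asymp1\qquad(0\le t\le1).
\]

It remains to bound $S$. The right side of \eqref{eq:S} is bounded. Also $\|S\|_2\le C$, by \eqref{eq:uvp} and Propositions \ref{prop:Lp} and \ref{prop:time}. Test \eqref{eq:S} with $\zeta=(S-k)_+$, and let $\omega(k)=\av{\mathbf 1_{\{S>k\}}}$. The contribution of the jumps to $\av{W|\nabla\zeta|^2}$ is
\[
\iint\sqrt{W(x)W(y)}\,e^{(S(y)-S(x))/2}\big(\zeta(x)-\zeta(y)\big)J(x,\mathrm dy)\rho(x)\dd x\le C\omega(k),
\]
because $\zeta(x)-\zeta(y)\le(S(x)-S(y))_+\mathbf 1_{\{S(x)>k\}}$. Hence $\|\nabla\zeta\|_2^2\le C\av\zeta+C\omega(k)$.

Choose $k_0\le C$ with $\omega(k_0)\le\frac12$. For $k\ge k_0$, the Sobolev--Poincar\'e inequality and $\av\zeta\le\|\zeta\|_2\,\omega(k)^{1/2}$ give $\|\zeta\|_{2\kappa}^2\le C\omega(k)$. Thus
\[
\omega(k')\le C(k'-k)^{-2\kappa}\omega(k)^\kappa\qquad(k'>k\ge k_0).
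\]
Since $\kappa>1$, Stampacchia's iteration lemma \cite{Stampacchia} gives $\omega(k_0+C)=0$. So $S\le C$, and the mirror image gives $S\ge-C$.
\end{proof}

We use the De Giorgi--Nash theorem in the following form \cite[Theorem 8.24]{GT}. Suppose that $\dv(w\nabla\chi+Y)+Y'\cdot\nabla\chi=f$ on $\Tn$, with $w\asymp1$ and $|Y'|\le C$. Then $\|\chi\|_{C^\delta}\le C(\|\chi\|_\infty+\|Y\|_\infty+\|f\|_\infty)$, where $\delta>0$ depends only on the structural constants.

\begin{proof}[Proof of Theorem \ref{thm:apriori}]
Proposition \ref{prop:sup} bounds $f_0$ and $f_T$ modulo constants. We turn to $g$.

\emph{Step 1: equicontinuity.} By \eqref{eq:S}, $\|S\|_{C^\delta}\le C$. For $t\le1-\tau$, let $\chi=\phi_t/\Phi$. Computing $\Phi H\phi_t-\phi_tH\Phi$ and using Propositions \ref{prop:time} and \ref{prop:sup}, we find
\[
|\dv(\Phi^2\nabla\chi)+\Phi^2\beta\cdot\nabla\chi|\le C_\tau .
\]
So $\|\phi_t/\Phi\|_{C^\delta}\le C_\tau$. Likewise $\|\psi_t/\Psi\|_{C^\delta}\le C_\tau$ for $t\ge\tau$. The constraint reads $1/W=\int_0^1(\phi_t/\Phi)(\psi_t/\Psi)\dd t$, with a bounded integrand. Therefore
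\[
|W(x)-W(y)|\le C\tau+C_\tau|x-y|^\delta\qquad\text{for every }\tau\le\tfrac13 .
\]
It follows that $\Phi=\sqrt We^{S/2}$, $\Psi$, $(\phi_t)_{t\le2/3}$ and $(\psi_t)_{t\ge1/3}$ have a common modulus of continuity, which depends only on the quantities in (i).

\emph{Step 2: boundedness of $g$.} Let $\Gamma=6+\|g\|_\infty$. Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
\phi_t=e^{\varepsilon\Lg^c}\phi_{t+\varepsilon}+\int_0^\varepsilon e^{s\Lg^c}(J-J1-g)\phi_{t+s}\dd s .
\end{equation}
By (L1), the integral has $C^1$ norm at most $C\Gamma\sqrt\varepsilon$. The choice $\varepsilon=\min(1-t,1/\Gamma)$ gives
\begin{equation}\label{eq:grad}
\|\phi_t\|_{C^1}\le C\big((1-t)^{-1/2}+\Gamma^{1/2}\big).
\end{equation}
For $t\le\frac12$ and $\theta\in(0,1)$, take instead $\varepsilon=\theta^2/\Gamma\le\frac16$. By Step 1 and mollification, $\phi_{t+\varepsilon}$ is the sum of a function bounded by $\theta^2$ and a function of $C^1$ norm at most $C_\theta$. Hence $\|\phi_t\|_{C^1}\le C_\theta+C\theta\Gamma^{1/2}$.

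The mirror bounds hold too, because $\rho\psi$ solves the equation for the Lebesgue adjoint and $\|\rho\|_{C^1}\le C$. Formula \eqref{eq:V} and Proposition \ref{prop:time} now give
\[
\Gamma\le C+C\int_0^1\|\phi_t\|_{C^1}\|\psi_t\|_{C^1}\dd t\le C+C_\theta\Gamma^{1/2}+C\theta\Gamma .
\]
Choosing $\theta$ small proves (i).

\emph{Step 3: higher regularity.} Constants may now depend on the quantities in (ii). Suppose that $\|g\|_{C^\sigma}\le C$ for some $0\le\sigma\le\gamma-2$, and let $\sigma'=\sigma+\frac32$. By (L1) and repeated use of Duhamel's formula, $K_t$ and $K^*_t$ are bounded on $C^{\sigma'}$ for $t\le1$. They are also bounded from $C^0$ to $C^{\sigma'}$ for $\frac16\le t\le1$.

Propagating from time $\frac56$, we see that $\phi_t$ and $\partial_t\phi_t$ are bounded in $C^{\sigma'}$ for $t\le\frac23$. The same holds for $\psi_t$ and $\partial_t\psi_t$ when $t\ge\frac13$. Then $\phi_1=m_1/\psi_1$ and $\psi_0=m_0/\phi_0$ are bounded in $C^{\sigma'}$, and hence so are all $\phi_t$ and $\psi_t$. Formula \eqref{eq:V} bounds $V$ in $C^{\sigma+1/2}$. Thus $g=V-J1-b$ is bounded in $C^{\min(\sigma+1/2,\,\gamma-2)}$.

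Starting from $\sigma=0$, finitely many steps give $\|g\|_{C^{\gamma-2}}\le C$. Elliptic Schauder estimates for $H\phi_0=-\partial_t\phi_0$ and $H^*\psi_1=\partial_t\psi_1$ then bound $\phi_0$ and $\psi_1$ in $C^\gamma$. The endpoint relations bound $\phi_1$ and $\psi_0$ in $C^\gamma$, which proves (ii).
\end{proof}

\section{Solution to Optimisation Problem (\ref{opt})}\label{sec:solution}

\begin{theorem}[Solution for H\"older targets]\label{thm:holder}
Let Assumption \ref{ass} hold, and let $\gamma>2$ be a non-integer. Then $\cM:\cX_\gamma\to\cY_\gamma$ is a real-analytic diffeomorphism. In particular, for every $\mu\in\cY_\gamma$, the unique solution to \eqref{opt} is $\Q_\eta$ with $\eta=\cM^{-1}(\mu)$. Smooth positive targets have smooth multipliers.
\end{theorem}

\begin{proof}
By (L2), the forward and backward solutions are obtained by inverting isomorphisms that depend affinely on $g$. Exponentials, products, time integration and normalisation preserve analyticity. So $\cM$ is analytic.

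\emph{The derivative is injective.} Fix $\eta$, and let a dot denote the derivative in a direction $\dot\eta$. The derivative of $\E^{\Q_\eta}[Y]$, for bounded $Y$, is $-\Cov^{\Q_\eta}(Y,F_{\dot\eta})$. If $D\cM(\eta)\dot\eta=0$, the choice $Y=F_{\dot\eta}$ shows that $F_{\dot\eta}$ is constant. Then $\dot\eta=0$ by Proposition \ref{prop:verif}.

\emph{The derivative has index zero.} Constants in this step may depend on $\eta$. First freeze the normalising constant, and allow any $\dot\eta\in C^\gamma\times C^\gamma\times C^{\gamma-2}$. Then
\[
\dot m=m(\dot u+\dot v),\qquad(\partial_t+\Lg^\Q)\dot v=\dot g,\qquad\dot v_1=-\dot f_T .
\]
Write $\dot g=(\Delta-1)z$, using the isomorphism $\Delta-1:C^\gamma\to C^{\gamma-2}$. Let $\Pi_tf=K_{1-t}(f\phi_1)/\phi_t$. The operator $\Lg^\Q-\Delta$ is bounded from $C^{\gamma-1}$ to $C^{\gamma-2}$, uniformly in $t$. So (L2) gives
\[
\dot v_t=z-\Pi_t(\dot f_T+z)+y_t,\qquad\sup_t\|y_t\|_{C^\gamma}\le C\|z\|_{C^{\gamma-1}} .
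\]
The operators $\Pi_t$ are uniformly bounded on $C^\gamma$. For $t\le1-\tau$ they are uniformly bounded from $C^0$ to $C^\gamma$. Hence $\Pi_0$ is compact on $C^\gamma$. So is $\int_0^1m_t\Pi_t\dd t$, as a norm limit of compact operators. The mirror statements hold for $\dot u$. Modulo compact operators, we therefore have
\[
\Big(\dot m_0,\ \dot m_1,\ \int_0^1\dot m_t\dd t\Big)=\big(m_0(z-\dot f_0),\ m_1(z-\dot f_T),\ 2z\big).
\]
The right side defines an isomorphism, so the left side is Fredholm of index zero. Normalisation adds an operator of rank one. The conditions on the integrals remove three dimensions from both the domain and the target. Thus $D\cM(\eta)$ has index zero and is invertible. By the analytic inverse function theorem, $\cM$ is a local diffeomorphism, and its image is open.

\emph{The image is closed.} Let $\cM(\eta_k)\to\mu$ in $\cY_\gamma$. By Theorem \ref{thm:apriori}, $(\eta_k)$ is bounded in $\cX_\gamma$. A subsequence converges uniformly to some $\eta\in\cX_\gamma$. Along it, $\Q_{\eta_k}\to\Q_\eta$ in total variation, so $\cM(\eta)=\mu$.

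Since $\cY_\gamma$ is connected, $\cM$ is onto. Injectivity and optimality follow from Proposition \ref{prop:verif}. For smooth targets, apply the result for every $\gamma$.
\end{proof}

The multipliers of quantile and barrier constraints are step functions. The next theorem identifies the targets produced by all bounded multipliers.

\begin{theorem}[Characterisation of bounded multipliers]\label{thm:bounded}
Let Assumption \ref{ass} hold. Then $\cM$ is a bijection from $\cX_b$ onto $\cY_b$. That is, \eqref{opt} has a solution of the form \eqref{eq:intro} with bounded measurable $f_0,f_T,g$ if and only if $\log\mu_0$, $\log\mu_T$, $\log\rho$ and $\cS\rho$ are essentially bounded. The solution is unique, and the multipliers are unique up to additive constants and null sets.
\end{theorem}

\begin{proof}
Let $\mu\in\cY_b$, and apply $e^{\cS/k}$ to each component. This gives smooth targets $\mu^k\to\mu$ in $L^1$ with $[\mu^k]\le[\mu]$. By Theorems \ref{thm:holder} and \ref{thm:apriori}(i), their multipliers $\eta^k$ exist and are uniformly bounded. Along a subsequence, $e^{-f_0^k}$, $e^{-f_T^k}$ and $g^k$ converge weakly$^*$ to $e^{-f_0}$, $e^{-f_T}$ and $g$, for a bounded triple $\eta$.

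Tensor products of bounded weakly$^*$ convergent sequences converge weakly$^*$, and $(X_s,X_t)$ has a density under $\P$ for $s\ne t$. Expanding the square therefore shows that $\int_0^1(g^k-g)(X_t)\dd t\to0$ in $L^2(\P)$. For the same reason, $e^{-f^k_0(X_0)-f^k_T(X_1)}$ converges weakly$^*$ in $L^\infty(\P)$ to $e^{-f_0(X_0)-f_T(X_1)}$. So $\E^{\Q_{\eta^k}}[Y]\to\E^{\Q_\eta}[Y]$ for every bounded $Y$, and $\cM(\eta)=\mu$.

Conversely, let $\|\eta\|_\infty\le M$. Then $\mathrm d\Q_\eta/\mathrm d\P$ is bounded above and away from zero, and so are the three densities. It remains to show that $\|\cS\rho\|_\infty\le C_M$. By bounded almost everywhere approximation, we may take $\eta$ smooth. Repeat the computation of Section \ref{sec:dynamics} with Lebesgue measure as the base measure. Then $\Delta=\cS$ and $\int_0^1m_t\dd t=\rho$, so \eqref{eq:V} holds with left side $2V\rho-\cS\rho$. The functions $V,\phi,\psi$ are bounded by $C_M$. Analyticity of the semigroup under bounded perturbation, together with \eqref{eq:duhamel}, gives
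\[
\|\partial_t\phi_t\|_\infty\le C_M(1-t)^{-1},\qquad\|\phi_t\|_{C^1}\le C_M(1-t)^{-1/2},
\]
and the mirror bounds. Since $(t(1-t))^{-1/2}$ is integrable, the right side of \eqref{eq:V} is bounded by $C_M$. Uniqueness is Proposition \ref{prop:verif}.
\end{proof}

\section{Applications and Examples}\label{sec:applications}

\subsection{Finitely Many Constraints}

In practice only some of the constraints are imposed, as in \cite{JPS}. Let $\mu\in\cY_b$ and $\eta=\cM^{-1}(\mu)$, and let $\cG$ be a linear space of bounded triples. Let $\Q_\cG$ minimise $\KL{\Q}{\P}$ subject to $\E^\Q[F_{\eta'}]=\E^{\Q_\eta}[F_{\eta'}]$ for all $\eta'\in\cG$. The right sides depend only on $\mu$. The feasible set is convex and closed in total variation. By \cite[Theorems 2.1 and 2.2]{Csiszar}, $\Q_\cG$ exists and
\begin{equation}\label{eq:pyth}
\KL{\Q_\eta}{\Q_\cG}\le\KL{\Q_\eta}{\P}-\KL{\Q_\cG}{\P}.
\end{equation}

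\begin{corollary}[Approximation error]
The right side of \eqref{eq:pyth} is at most $\frac12\inf_{\eta'\in\cG}\|F_{\eta-\eta'}\|_\infty^2$. In particular, let $\mu\in\cY_\gamma$ with $\gamma>3$, and match the initial probability, terminal probability and expected occupation time of each cell of a grid of mesh $\varepsilon$. Then $\KL{\Q_\eta}{\Q_\cG}=O(\varepsilon^2)$.
\end{corollary}

\begin{proof}
For $\eta'\in\cG$, the variational formula for relative entropy gives
\[
\KL{\Q_\cG}{\P}\ge-\E^{\Q_\eta}[F_{\eta'}]-\log\E[e^{-F_{\eta'}}].
\]
With $Y=F_{\eta-\eta'}$, the right side of \eqref{eq:pyth} is therefore at most $\log\E^{\Q_\eta}[e^Y]-\E^{\Q_\eta}[Y]$. By Hoeffding's lemma this is at most $\frac12\|Y\|_\infty^2$. For $\gamma>3$, the multipliers are Lipschitz by Theorem \ref{thm:holder}, so step functions on the grid approximate them within $O(\varepsilon)$.
\end{proof}

\subsection{Infinitesimal Perturbations}

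The entropic derivative of \cite{JPS} describes small changes of finitely many constraints at the reference measure. It extends to changes of whole densities, at any target in $\cY_\gamma$.

\begin{corollary}[Entropic derivative]
Let $\mathcal I(\mu)$ be the value of \eqref{opt}, let $\Q^\mu$ be its solution, and let $Y$ be a bounded random variable. Then $\mathcal I$ and $\mu\mapsto\E^{\Q^\mu}[Y]$ are real-analytic on $\cY_\gamma$. Their derivatives in a tangent direction $\dot\mu$ are, respectively,
\[
-\int\big(f_0\dot\mu_0+f_T\dot\mu_T+Tg\dot\rho\big)\dd x\qquad\text{and}\qquad-\Cov^{\Q^\mu}(Y,F_{\dot\eta}),
\]
where $\eta=\cM^{-1}(\mu)$ and $\dot\eta=D\cM(\eta)^{-1}\dot\mu$.
\end{corollary}

\begin{proof}
We have $\mathcal I(\mu)=-\int(f_0\mu_0+f_T\mu_T+Tg\rho)\dd x-\log\E[e^{-F_\eta}]$. Apply Theorem \ref{thm:holder} and the chain rule. In the derivative of $\mathcal I$, the terms containing $\dot\eta$ cancel.
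\end{proof}

\subsection{Unattainable Targets for Brownian Motion}

Neither the compactness of the state space nor the initial density can simply be dropped.

\begin{proposition}[Unattainable targets]
Let the reference process be standard Brownian motion with initial law $\mu_0$. In each of the following cases, no measure of finite KL divergence satisfies the constraints of \eqref{opt}.
\begin{enumerate}
\item[(i)] The state space is $\R$, $\mu_0=\rho=N(0,1)$, and $\mu_T=N(0,\sigma^2)$ with $\sigma^2>2$.
\item[(ii)] The state space is $\Tn$ with $n\ge2$, $\mu_0=\delta_{x_0}$, and $\mu_T$ and $\rho$ are smooth densities.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\nabla$ and $\Delta$ are Euclidean. A feasible measure with divergence $I<\infty$ adds a drift $\theta_t$ with $\E^\Q\int_0^T|\theta_t|^2\dd t=2I$; see \cite{Follmer}. For smooth compactly supported $f$, It\^o's formula and the Cauchy--Schwarz inequality give
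\[
\Big|\int f\dd\mu_T-\int f\dd\mu_0-\frac T2\int\rho\,\Delta f\dd x\Big|\le\Big(2IT\int|\nabla f|^2\rho\dd x\Big)^{1/2}.
\]
In case (i), this extends by truncation to $f(x)=e^{kx}$. As $k\to\infty$, the left side grows like $e^{\sigma^2k^2/2}$ and the right side at most like $ke^{k^2}$, a contradiction. In case (ii), it gives $|f(x_0)|\le C\|f\|_{H^1}$ for all smooth $f$, which is false for $n\ge2$.
\end{proof}

\end{document}
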